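# When a Lattice Basis Suffices to Sample Fibers for Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact goodness-of-fit test for a log-affine model requires a sample from a fiber. Markov bases are usually out of reach, so practical samplers build their moves from a lattice basis, without a bound on the mixing time. We determine how much data makes this approach work. Consider any design matrix with a sparse lattice basis, data drawn from the model, and a problem of size $N$. For the hypergeometric law, the walk that adds or subtracts one basis vector mixes in polynomial time once all expected counts exceed $C\log N$. For the uniform law, a walk using masked combinations of basis vectors does so once they exceed $\exp(C\sqrt{\log N})$. Both thresholds are sharp up to the constant $C$. Below them there are designs on which every chain with bounded coefficients is slow. Under the short integer solution assumption, these designs admit no polynomial-time sampler, learned or otherwise. The main tool is a Brascamp–Lieb inequality, with superpolynomially small error, for the integer points of a polyhedron with few facets.

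## 1 Introduction

An exact test of a log-affine model compares an observed table $u\in\mathbb Z^d_{\ge0}$ with the tables that share its sufficient statistics. If $M$ is the design matrix, these tables form the *fiber*
$$\mathcal F_M(Mu)=\{x\in\mathbb Z^d_{\ge0}: Mx=Mu\}.$$
The classical test samples the fiber from the hypergeometric law, and the conditional volume test [12] samples it uniformly. A Markov basis gives an irreducible chain for either purpose [14]. However, Markov bases require non-linear algebra and can be arbitrarily complicated [11].

Gvozdanović and Petrović [18] propose to use linear algebra alone. Their reinforcement learning agent moves by integer combinations of a lattice basis, with bounded coefficients and a mask that limits how many basis vectors are used at once. Their analysis concerns the convergence of training. It leaves open whether such moves can produce the target law in reasonable time. We address the following.

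**Problem.** *How large must the expected cell counts be for a lattice basis to give a polynomial-time sampler of the fiber? Can a more elaborate sampler manage with smaller counts?*

We answer both questions for the class of designs with a sparse lattice basis. This class contains every hierarchical model on a bounded number of variables, with any numbers of levels.

- In §2 we define two walks, neither of which needs training.
- In §3 we relate the geometry of a fiber to that of its Gaussian smoothing, and state a discrete Brascamp–Lieb inequality.
- In §4 we show that expected counts of $C\log N$ suffice for the hypergeometric law, and $\exp(C\sqrt{\log N})$ for the uniform law.
- In §5 we show that both conditions are optimal up to $C$.

The proofs are in the appendices.

**Interpretation of results.** Above the thresholds the fiber may still be disconnected under the available moves. Nevertheless, one component carries nearly all of the mass, and the walk started at the data mixes on it rapidly. Below the thresholds the obstacle is computational, and a better set of moves does not remove it. So in the worst case over sparse designs, learning can improve only the constant $C$. The two tests also differ sharply: the conditional volume test needs more data per cell than any power of $\log N$.

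**Practical considerations.** The constants are large, and the running time is polynomial in the sample size rather than its logarithm. The guarantees average over data from the model. They do not cover every fiber or every starting point. Structural zeros are allowed if the lattice that remains after deleting them has a sparse basis. The lower bounds use specially constructed designs, and a particular model may be easy with far less data.

**Related literature.** Lattice basis samplers were proposed in [19], and adaptive versions in [3, 18]. A multilevel version appears in [22]. These papers do not bound the mixing time, and [2] shows that lattice bases can give unreliable tests on sparse data. Connectivity under lattice bases is studied in [13]. Windisch [29] shows that a fixed set of moves cannot mix in time polylogarithmic in the sample size. Mano [25] avoids Gröbner bases with a direct sampler that is asymptotically exact.

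### 1.1 Historical context for the method

Lattice walks for log-concave laws go back to [16] and the work on volume computation, which also introduced conductance with an exceptional set [24]. Adding Gaussian noise and resampling is the proximal sampler of [23]. That enough noise hides a lattice is the smoothing phenomenon of [26]. We borrow the passage from two samples to their sum and difference from [28], and a proximity argument from [10]. Other discrete Brascamp–Lieb inequalities, such as those of [9], assume a discrete curvature condition, which we do not. The mechanism in §5, where many weak periodic effects add up to a rigid one, is familiar from lattice field theory [17].

### 1.2 State of the art of polynomial-time fiber sampling

For general designs, the closest result is due to Kannan and Vempala [21], following [15]. They sample the integer points of a $c$-dimensional polytope with $d$ facets if it contains a ball of radius $\Omega(c\sqrt{\log d})$. Their theorem needs neither sparsity nor random data, but it requires counts of at least the order of the dimension. Ours requires $N^{o(1)}$. Recent preprints [27] treat two-way tables with arbitrary margins and cell bounds. Theorem 5.2 shows that, under a standard assumption, no such unrestricted sampler exists for all designs with a sparse basis.

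## 2 Two walks on the fiber

### Fibers and data

Let $M$ be an integer matrix with $d$ columns whose row space contains the all-ones vector. Let the columns $b_1,\dots,b_c$ of $B\in\mathbb Z^{d\times c}$ be a basis of the lattice $\ker_{\mathbb Z}M$. Write $|\cdot|$ for the Euclidean norm. We describe $B$ by two numbers:

- an integer $\Delta\ge2$ that bounds the $\ell_1$ norm of every row and column of $B$;
- a number $\kappa$ such that $|\alpha|\le\kappa|B\alpha|$ for all $\alpha\in\mathbb R^c$.

The cells $u_i$ are independent with means $\lambda_i$, and $\pi_u$ is the conditional law of the data given $Mu$. There are two cases.

**(H)** The $u_i$ are Poisson. Then $\pi_u(x)\propto\prod_i\lambda_i^{x_i}/x_i!$. This is the hypergeometric law when $\log\lambda$ lies in the row space of $M$.

**(U)** The $u_i$ are geometric on $\{0,1,\dots\}$, and $(\log\frac{\lambda_i}{1+\lambda_i})_i$ lies in the row space of $M$. Then $\pi_u$ is uniform. This is the maximum entropy model of [4].

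The *size* of the problem is any number $N\ge\max\{d,\kappa,\sum_i\lambda_i\}$. For a Markov kernel $T$ on the fiber, put
$$\operatorname{err}(t)=\mathbb E_u\,\|T^t(u,\cdot)-\pi_u\|_{TV}.$$

### The moves

Call two cells *adjacent* if some basis vector is nonzero at both. This graph has maximum degree at most $\Delta^2$. For a set $S$ of cells, let $J(S)$ be the set of $j$ such that $b_j$ is nonzero somewhere on $S$. Thus $|J(S)|\le\Delta|S|$.

**Definition 2.1.** Let $\mathcal A\subset\mathbb Z^c$ be a finite symmetric set of actions. The associated walk stays at $x$ with probability $1/2$. Otherwise it picks $z\in\mathcal A$ uniformly and moves to $x+Bz$ with probability $\min\{1,\pi_u(x+Bz)/\pi_u(x)\}$.

- The *basis walk* has $\mathcal A=\{\pm e_1,\dots,\pm e_c\}$.
- The *$(k,h)$-masked walk* uses all $z\neq0$ with $\|z\|_\infty\le h$ that are supported in $J(S)$ for some connected set $S$ of at most $k$ cells.

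The second action set is a local version of the one in [18].

Fixing a base point $u$, we identify the fiber with $X=P\cap\mathbb Z^c$, where $P=\{\alpha\in\mathbb R^c:u+B\alpha\ge0\}$, and write $\pi$ for $\pi_u$.

## 3 Smoothing the fiber

### 3.1 A log-concave envelope

Let $\gamma$ be the density of $\mathcal N(0,\rho^2I)$ on $\mathbb R^c$, with $\rho\ge1$. For a bounded nonzero weight $w\ge0$ on $\mathbb Z^c$, define
$$f_w(\theta)=\sum_\alpha w(\alpha)\gamma(\theta-\alpha),\qquad \nu^w_\theta(\alpha)=\frac{w(\alpha)\gamma(\theta-\alpha)}{f_w(\theta)}.$$
Write $f=f_\pi$ and $\nu_\theta=\nu_\theta^\pi$. Then $f$ is the density of a noisy sample from the fiber, and $\nu_\theta$ is the posterior law of that sample. Differentiating gives
$$-\nabla^2\log f_w(\theta)=\rho^{-2}I-\rho^{-4}\operatorname{Cov}\nu_\theta^w.\tag{1}$$

The density $f$ need not be log-concave. It is enough that it has a nearly log-concave upper bound which is tight at typical points.

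**Lemma 3.1.** *Let $\mathcal W$ be a finite family of bounded weights $w\ge\pi$, and let $g=\min_{w\in\mathcal W}f_w$. Let $\Omega$ be a compact convex set of diameter at most $R$, where $R\ge1$. Suppose that on $\Omega$ the function $g$ is within a factor $2$ of a log-concave function, and $\operatorname{Cov}\nu^w_\theta\preceq R^2I$ for all $w\in\mathcal W$. Then for all $A\subset X$, with an absolute constant $C$,*
$$\pi(A)\pi(A^c)\le CR^4\left[\int_\Omega\nu_\theta(A)\nu_\theta(A^c)f+\int_\Omega\Big(1-\frac fg\Big)f+\int_{\Omega^c}f\right].$$

### 3.2 Polyhedra with few facets

Conditioning a Gaussian on a convex set does not increase its covariance [7]. By (1), we need the same statement for integer points, with a very small error.

**Theorem 3.2.** *For every $\Delta$ there is $C_0$ such that, for all large $k$, some $\rho\in[1,e^{C_0k}]$ has the following property. Let $m\le\Delta k$, and let $K\subset\mathbb R^m$ be defined by at most $k$ inequalities $a_i\cdot x\ge\beta_i$, where $a_i\in\mathbb Z^m\setminus\{0\}$ and $\|a_i\|_1\le\Delta$. Suppose that $K\cap\mathbb Z^m\ne\emptyset$ and $\operatorname{dist}(\theta,K)\le\rho k^3$. Then the law on $K\cap\mathbb Z^m$ proportional to $e^{-|\alpha-\theta|^2/2\rho^2}$ has covariance at most $(\rho^2+e^{-k^3})I$.*

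The polyhedron may be thin, or even lower-dimensional. Some error term is necessary, since for $K=\mathbb R$ the smoothed weight is periodic and not constant.

## 4 Convergence analysis

**Theorem 4.1.**

*(a) There is an absolute constant $C$ with the following property. In case (H), if $N\ge C$ and*
$$\min_i\lambda_i\ge C\Delta^2\log N,$$
*then the basis walk has $\operatorname{err}(t)\le1/N$ for all $t\ge N^C$.*

*(b) For every $\Delta$ there are constants $C'$ and $C$ with the following property. Put $k=\lceil\sqrt{\log N}\rceil$ and $h=\lceil e^{C'k}\rceil$. In case (U), if $N\ge C$ and*
$$\min_i\lambda_i\ge\exp\big(C\sqrt{\log N}\big),$$
*then the $(k,h)$-masked walk has at most $N^C$ actions, and $\operatorname{err}(t)\le1/N$ for all $t\ge N^C$.*

**Proof intuition.** In case (H), a typical table has no small cells. Its weight is analytic and varies slowly, so sums over the lattice can be replaced by integrals. This makes $f$ nearly log-concave on the typical region.

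In case (U), a typical table may have $d^{1-o(1)}$ empty cells, so the boundary cannot be avoided. However, the small cells form clusters of size at most $k$. We keep only the inequalities belonging to such clusters. The smoothed weight then factors over the clusters, and Theorem 3.2 applies to each factor. Minimizing over all choices of clusters gives the envelope $g$.

Theorem 3.2 needs counts above $e^{C_0k}$, while excluding larger clusters needs $\lambda^k\ge N^{O(1)}$. The two requirements balance at $k\approx\sqrt{\log N}$. The full proof occupies Appendices A–D.

**Corollary 4.2.** *For every hierarchical model on $p$ variables, Theorem 4.1 applies with $\Delta=2^p$ and $\kappa=d$.*

*Proof.* For a variable with $n$ levels, take the matrix with columns $e_1,\ e_1-e_2,\dots,e_{n-1}-e_n$. Its rows and columns have $\ell_1$ norm at most $2$. Its inverse has entries in $\{0,\pm1\}$ and first row $(1,\dots,1)$.

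Form the Kronecker product of these matrices over the variables. Label each column by the set of variables in which it uses a difference. The rows of the inverse whose labels are faces of the model span the row space of $M$. Hence the columns with the other labels form a lattice basis, and the two bounds follow. ∎

Independent runs from $u$ therefore estimate the exact conditional $p$-value of any statistic with expected absolute bias at most $1/N$. Now suppose the data come from an alternative whose likelihood ratio against the null has second moment $V$. By Cauchy–Schwarz, the expected error is then at most $\sqrt{V/N}$.

## 5 Failure below the thresholds

Let $m=n^2$, and let $q$ be the least prime above $n^5$.

**Assumption 5.1 (Short integer solution).** No randomized polynomial-time algorithm solves the following problem with probability at least $1/4$ for all large $n$. Given a uniform $G\in\mathbb Z_q^{n\times m}$, find $y\in\mathbb Z^m$ with $Gy\equiv0\pmod q$ and $0<|y|\le2n^2$.

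If this assumption fails, then the shortest independent vectors problem can be approximated within a polynomial factor on every lattice, in randomized polynomial time [1, 26].

**Theorem 5.2.** *There are an absolute constant $\varepsilon>0$ and an infinite family of designs $(M,B)$, with $\Delta=10$ and $\kappa\le d^{O(1)}$, for which the following holds. Let all cells have the same mean $\lambda$, an efficiently computable positive integer function of $d$, with*
$$\lambda\le\varepsilon\log d\ \text{ in case (H)},\qquad \lambda\le\exp\big(\varepsilon\sqrt{\log d}\big)\ \text{ in case (U)}.$$

*(a) On each fiber, choose any Markov kernel that preserves $\pi_u$ and uses only moves $Bz$ with $\|z\|_\infty\le d$. Then $\operatorname{err}(t)=1-o(1)$ for all $t\le\exp(d^\varepsilon)$.*

*(b) Under Assumption 5.1, no randomized polynomial-time algorithm with input $(M,B,\lambda,u)$ samples $\pi_u$ with expected total variation error at most $1/2$ on all designs in the family.*

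Here one can take $N=d^{O(1)}$, so these thresholds match Theorem 4.1. Part (a) is unconditional. Part (b) also covers samplers that are trained on the observed table. The proof is in Appendix E.

## Appendix A. From the envelope to mixing

*Proof of Lemma 3.1.* We may assume that $\Omega$ has interior points. All integrals below are over $\Omega$. Put
$$f_A=\nu_\theta(A)f,\qquad \varphi=f_A/g\in[0,1],\qquad I=\int\varphi(1-\varphi)g.$$

For $w\in\mathcal W$, the ratio $f_A/f_w$ is the $\nu_\theta^w$-mean of $\psi=1_A\pi/w\in[0,1]$. Its gradient is $\rho^{-2}\operatorname{Cov}(\psi,\alpha)$. Since $\varphi$ is the maximum of these ratios, Cauchy–Schwarz gives $|\nabla\varphi|^2\le R^2\varphi(1-\varphi)$ almost everywhere.

A log-concave law on a set of diameter $R$ satisfies $\operatorname{Var}\varphi\le CR^2\,\mathbb E|\nabla\varphi|^2$ [5]. Changing the density by a bounded factor changes only $C$. With $a=\int f_A$ and $a'=\int f_{A^c}$, we get
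$$a-I-\frac{a^2}{\int g}=\int\varphi^2g-\frac{(\int\varphi g)^2}{\int g}\le CR^4I.$$
Since $\int g\ge a+a'$ and $a+a'\le1$, this gives $aa'\le(1+CR^4)I$. To finish, note that $\pi(A)\pi(A^c)\le aa'+\int_{\Omega^c}f$, and
$$I=\int f_A\Big(1-\frac fg\Big)+\int\frac{f_Af_{A^c}}g\le\int\Big(1-\frac fg\Big)f+\int\nu_\theta(A)\nu_\theta(A^c)f.\qquad∎$$

Write $\Phi(A,A')=\sum_{x\in A,\,y\in A'}\pi(x)T(x,y)$.

**Lemma A.1.** *Let $T$ be lazy and reversible. Suppose that $L\geq 1$, $\beta\ge0$, and*
$$\pi(A)\pi(A^c)\le L\big(\Phi(A,A^c)+\beta\big)\quad\text{for all }A.\tag{2}$$
*Then*
$$\sum_x\pi(x)\|T^t(x,\cdot)-\pi\|_{TV}\le36L(t+2)\beta+\pi_{\min}^{-1/2}e^{-t/(72L^2)}.$$

*Proof.* We may assume $36L\beta\le1$. Choose $W$ maximal under inclusion among the sets with $\pi(W)\le2/3$ and $\Phi(W,W^c)\le\pi(W)/(6L)$. By (2), $\pi(W)\le6L\beta\le1/6$.

Let $A\subset W^c$ be nonempty with $\pi(A)\le1/2$. Maximality, applied to $W\cup A$, gives $\Phi(A,W^c\setminus A)>\pi(A)/(6L)$. So the chain on $W^c$ that rejects moves into $W$ has conductance at least $1/(6L)$. By Cheeger's inequality [20], its spectral gap is at least $1/(72L^2)$.

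The stationary chain visits $W$ by time $t$ with probability at most $(t+1)\pi(W)$, and until then the two chains agree. Their stationary laws differ by $\pi(W)$. ∎

**Reduction of Theorem 4.1.** By Markov's inequality, $\|u\|_1\le N^3$ except with probability $N^{-2}$. On these fibers, $P$ has diameter at most $2N^4$. Also $\log(1/\pi_{\min})\le N^4$. Indeed, $\pi(x)\ge e^{-N}/\|u\|_1!$ in case (H), and $|X|\le(N^3+1)^d$ in case (U).

It therefore suffices to prove (2) on these fibers with
$$L=N^a,\qquad \mathbb E\beta\le N^{-3a-9},\tag{3}$$
for a constant $a$. Lemma A.1 with $t=\lceil N^{2a+6}\rceil$ then gives $\operatorname{err}(t)\le1/N$, and $\operatorname{err}$ is nonincreasing. We apply Lemma 3.1 with $R=N^5$.

## Appendix B. The hypergeometric law: proof of Theorem 4.1(a)

Put $\rho^2=H=\lceil300\log N\rceil$. Choose $C$ so that $\lambda_i\ge10^5\Delta^2H$ for all $i$. Write $x(\alpha)=u+B\alpha$, and define
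$$\ell_i(z)=z\log\lambda_i-\log\Gamma(1+z),\qquad \ell(\alpha)=\sum_i\ell_i(x_i(\alpha)).$$
Then $\pi\propto e^{\ell}$, and $\ell$ is concave on $P$. Let
$$\Omega=\{\theta:|x_i(\theta)-\lambda_i|\le\lambda_i/(80\Delta)\text{ for all }i\}.$$

For complex $z$ with $|z-\lambda_i|\le\lambda_i/(40\Delta)$, we have $|\ell_i''(z)|\le1/\operatorname{Re}z\le2/\lambda_i$. Since $|\ell_i'(\lambda_i)|\le1/\lambda_i$, also $|\ell_i'(z)|\le1/(10\Delta)$. Hence at every complex point within $\ell_\infty$ distance $3H$ of $\Omega$,
$$|\partial_j\ell|\le\tfrac1{10},\qquad|\partial_j\partial_l\ell|\le\sum_i2|B_{ij}B_{il}|/\lambda_i.\tag{4}$$
Fix $\theta\in\Omega$, and let $\Pi=\theta+[-H,H]^c$, which lies in $P$.

**Step 1: the posterior is concentrated on $\Pi$.** Given $\alpha\in X$, put $t_j=\alpha_j-\theta_j$. Replace each coordinate with $|t_j|>H$ by an integer nearest to $\theta_j$, obtaining $\alpha^*\in\Pi$. Concavity and (4) give $\ell(\alpha)\le\ell(\alpha^*)+\|\alpha-\alpha^*\|_1/10$. Therefore
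$$\frac{\nu_\theta(\alpha)}{\nu_\theta(\alpha^*)}\le\prod_{j:\,|t_j|>H}e^{1-2|t_j|/5}.$$
Summing over the $\alpha$ with a given $\alpha^*$ shows that $\nu_\theta(\Pi)=1-O(Ne^{-H/3})$.

**Step 2: sums become integrals.** Fix a real point $v\in\Pi$ with $v_j=\theta_j$, and put
$$F(t)=\exp\big(\ell(v+te_j)-\ell(v)-t^2/2H\big).$$
By (4), $|F(t)|\le\exp(|t|/10-\operatorname{Re}(t^2)/2H)$ for $|t|\le3H$, and $\int_{-H}^HF\ge1$.

We compare this integral with the sum of $F$ over $(\mathbb Z-\theta_j)\cap[-H,H]$. Move each endpoint by at most $1/2$, to a point of $\mathbb Z+\frac12-\theta_j$, keeping the same summands. By the residue theorem, the sum and the integral then differ by two contour integrals. They run along the remaining sides of the rectangles of height $H$ above and below the interval. Their integrands are $F(t)/(e^{\mp2\pi i(\theta_j+t)}-1)$, of modulus at most
$$2|F(t)|e^{-2\pi|\operatorname{Im}t|}=O(e^{-2H/5}).$$
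So the sum is $1+O(e^{-H/3})$ times $\int_{-H}^HF$.

Apply this to one coordinate at a time and use Step 1. Up to a normalizing constant independent of $\theta$,
$$f(\theta)=\big(1+O(Ne^{-H/3})\big)\int_{[-H,H]^c}e^{\ell(\theta+v)}\gamma(v)\,dv.$$
The integral is log-concave in $\theta\in\Omega$ by Prékopa's theorem. The covariance hypothesis of Lemma 3.1 holds because $\nu_\theta$ is supported in $P$. So the lemma applies with $\mathcal W=\{\pi\}$.

**Step 3: the posterior has a spectral gap.** Let $\nu$ be $\nu_\theta$ conditioned on $\Pi$. Consider the continuous-time chain on $\Pi\cap\mathbb Z^c$ that lowers coordinate $j$ at rate $1$ and raises it at rate $r_j(\alpha)=\nu(\alpha+e_j)/\nu(\alpha)$. Moves out of $\Pi$ are suppressed. The chain is reversible for $\nu$.

Nonzero rates lie in $[e^{-1.1},e^{1.1}]$. By concavity, $r_j(\alpha+e_j)\le e^{-1/H}r_j(\alpha)$.

Couple copies at $\alpha$ and $\alpha+e_j$ so that they jump together whenever possible. They coalesce at rate at least $1/(4H)$, and their distance in coordinate $j$ cannot increase. By (4), they separate in other coordinates at total rate at most $2e^{1.1}\Delta^2/\min_i\lambda_i\le1/(8H)$.

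By path coupling [6], the $\ell_1$ transportation distance contracts at rate $1/(8H)$. The spectral gap is at least this rate [8]. Hence
$$\nu(A)\nu(A^c)\le8H\sum\nu(\alpha+e_j),$$
where the sum is over the edges $\{\alpha,\alpha+e_j\}\subset\Pi$ that cross from $A$ to its complement. On these edges, $\nu\le2\nu_\theta$, and the values of $\pi$ at the two ends are within a factor $e^{1/10}$. Using $\int\nu_\theta(\alpha)f(\theta)\,d\theta=\pi(\alpha)$, we obtain
$$\int_\Omega\nu_\theta(A)\nu_\theta(A^c)f\le O(Hc)\,\Phi(A,A^c)+O(Ne^{-H/3}).$$

**Step 4: the exceptional set.** Call a table *bad* if $|x_i-\lambda_i|>\lambda_i/(160\Delta)$ for some $i$. Any other table, perturbed by coefficient noise of $\ell_\infty$ norm at most $H$, lies in $\Omega$. So $\int_{\Omega^c}f\le\pi(\text{bad})+2Ne^{-H/2}$.

By the Chernoff bound, $\mathbb E\,\pi(\text{bad})=\mathbb P(u\text{ is bad})\le2Ne^{-H}$. Thus (2) and (3) hold with $a=23$. ∎

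## Appendix C. The covariance bound: proof of Theorem 3.2

We first prove a rough bound at a small scale $s$, and then improve it by smoothing again at a larger scale $\sigma$. Put
$$s=e^{C_1k},\qquad\delta=e^{-C_2k},\qquad\sigma=s/\delta,\qquad\rho^2=s^2+\sigma^2.$$
We will choose $C_2\geq1$ large, then $C_1$ large, and finally $k$ large.

The notation $Y\lesssim Y'$ means $Y\le e^{Ck}Y'$, where $C$ depends on $\Delta$ but **not** on $C_1$ or $C_2$. A quantity is *negligible*, written $\mathrm{negl}$, if its size is at most $e^{-\epsilon k^4}$ for some $\epsilon=\epsilon(\Delta)>0$. Multiplying by $e^{O(k^2)}$ preserves negligibility.

For $1\le\tau\le e^{O(k)}$ and $t\ge k^2$, we have the tail bound
$$\sum_{\alpha\in\mathbb Z^m:\,|\alpha-x|\ge\tau t}(1+|\alpha-x|)^4e^{-|\alpha-x|^2/2\tau^2}\le e^{-t^2/4+O(k^2)}\le e^{-t^2/5}.\tag{5}$$
We also use the Brascamp–Lieb inequality [7]. For a density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succ0$, it states that $\operatorname{Var}\varphi\le\mathbb E[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi]$.

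### C.1 Linear algebra

**(L1)** There is a set $\mathcal G$ of at most $2^{m+k+1}$ nonzero integer vectors, with entries bounded by $\Delta^k$, that has the following property. Every $v\in\mathbb R^m$ is a sum of at most $m$ terms $\tau_lg_l$, with $\tau_l>0$ and $g_l\in\mathcal G$. The sum has no cancellation in any coordinate or in any of the forms $a_i\cdot v$.

This is the conformal circuit decomposition in the subspace $\{((a_i\cdot v)_i,v):v\in\mathbb R^m\}$. The entries of a circuit are minors, and so are at most $\Delta^k$.

**(L2)** Suppose a polyhedron with normals among the $\pm a_i$ contains a point $\alpha_0$. Then each of its points $x$ is within distance $\lesssim1$ of a point of $\alpha_0+2\mathbb Z^m$ in the polyhedron.

To see this, decompose $x-\alpha_0$ by (L1) and round each $\tau_l$ down to an even integer, as in [10].

**(L3)** Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in S\}$. Then $|P_Sv|\lesssim\max_{i\in S}|a_i\cdot v|$.

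Indeed, independent integer vectors span a parallelepiped of volume at least $1$. So their dual basis vectors have length at most $\Delta^k$.

**Lemma C.1.** *Let $n_1,\dots,n_j$ be nonzero vectors of length at most $1$. Suppose every independent subfamily spans a parallelepiped of volume at least $\omega$, where $0<\omega\le1$. Whenever $\{x:n_i\cdot x\ge\beta_i\text{ for all }i\}$ has interior points, let $\mathfrak m(\beta)$ be the mean of a fixed centered spherical Gaussian conditioned on this set. Then*
$$|\mathfrak m(\beta)-\mathfrak m(\beta')|\le(100^j-1)\,\omega^{-1}\|\beta-\beta'\|_\infty.$$

*Proof.* We use induction on $j$; the case $j=0$ is trivial. The admissible $\beta$ form an open convex set. On it, $\mathfrak m$ is locally Lipschitz, and it is differentiable when the bounding hyperplanes are distinct. So it suffices to bound the derivatives at such points.

Let $Z$ have the conditioned law, and put $Y_i=n_i\cdot Z-\beta_i$. Let $w_i$ be the mean of $Y_i$, and let $\phi_i$ be its density at $0^+$. Order the indices so that $w_1\le\dots\le w_j$. If $\phi_i=0$, then $\partial_i\mathfrak m=0$. Otherwise
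$$\partial_i\mathfrak m=\phi_i(\mathbb EZ-\mathbb EZ^i),$$
where $Z^i$ has the Gaussian law conditioned on facet $i$.

A log-concave variable on $[0,\infty)$ with mean $w$ has density at most $1/w$ at $0^+$. It is below $w/4$ with probability at most $1/4$. Both facts follow from the convexity of $-\log\mathbb P(Y>t)$. The second gives $\mathbb EY_iY_l\ge w_iw_l/32$. Apply the first to $Y_i$ under the law of $Z$ reweighted by $Y_l$, which is also log-concave. This gives
$$\phi_i\,\mathbb E[n_l\cdot Z^i-\beta_l]\le32w_l/w_i.$$
Taking $Z$ and $Z^i$ independent, we get $\phi_i\,\mathbb E|n_l\cdot(Z-Z^i)|\le33$ for all $l\le i$.

Let $F=\operatorname{span}(n_1,\dots,n_i)$. Choose a basis of $F$ among these vectors, and let $v$ be its volume. Its dual vectors have length at most $1/v$. Hence
$$\phi_i\,\mathbb E|P_F(Z-Z^i)|\le33i/v.$$

Given that their projection on $F$ equals $y$, both $Z$ and $Z^i$ have the Gaussian law conditioned on the same slice parallel to $F^\perp$. Almost surely this slice has interior points. It is defined by at most $j-i$ projected normals, whose independent subfamilies have volume at least $\omega/v$. By induction, the conditional mean is Lipschitz in $y$ with constant
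$$1+(100^{j-i}-1)v/\omega\le100^{j-i}v/\omega.$$
Therefore
$$\sum_i|\partial_i\mathfrak m|\le33\,\omega^{-1}\sum_{i\ge1}i\,100^{j-i}\le(100^j-1)\,\omega^{-1}.\qquad∎$$

### C.2 A rough bound

**Lemma C.2.** *For every $x\in\mathbb R^m$, the law on $K\cap\mathbb Z^m$ proportional to $e^{-|\alpha-x|^2/2s^2}$ has covariance at most $(1+\eta)s^2I$, where $\eta\lesssim s^{-1/2}$.*

*Proof.* Take independent samples $\alpha,\alpha'$, and condition on $\alpha+\alpha'=w$. Then $V=\alpha-\alpha'$ has law proportional to $e^{-|v|^2/4s^2}$ on
$$\mathcal V=\{v\in w+2\mathbb Z^m:|a_i\cdot v|\le t_i\text{ for all }i\},\qquad t_i=a_i\cdot w-2\beta_i.$$
It suffices to show that $\mathbb E(h\cdot V)^2\le2(1+\eta)s^2$ for every unit vector $h$.

By (L2), $\mathcal V$ contains a point of length $\lesssim1$. By (5), the event $|V|>2sk^2$ therefore contributes negligibly.

Call $i$ *narrow* if $t_i\le\sqrt s$, and *wide* otherwise. Let $W$ be the span of the narrow normals. By (L3), $|P_WV|\lesssim\sqrt s$. By (L2), the Voronoi cell $\mathcal C$ of $2\mathbb Z^m\cap W^\perp$ in $W^\perp$ has radius at most $r/\Delta$, for some $1\le r\lesssim1$. We claim that
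$$\mathbb P\big(|a_i\cdot V|>t_i-2r\text{ for some wide }i\big)\lesssim s^{-1/2}.\tag{6}$$

For such a point $v$ we have $|a_i\cdot v|\ge\sqrt s/2$. So its decomposition in (L1) has a term $\tau g$ with $a_i\cdot g\ne0$ and $\tau\gtrsim\sqrt s$. The points $v-2ng$, for integers $0\le n\le\tau/2$, lie in $\mathcal V$, and each is at least as probable as $v$. For fixed $i$ and $g$, any one point arises from at most $4r+2$ such $v$, because $a_i\cdot g$ is a nonzero integer. Summing over $i$ and $g$ proves (6).

For $y\in P_W\mathcal V$, define the slice
$$\Sigma_y=\{v\in y+W^\perp:|a_i\cdot v|\le t_i-r\text{ for all wide }i\}.$$
Let $\widetilde V$ have density proportional to $e^{-|v|^2/4s^2}$ on $\Sigma=\bigcup_y\Sigma_y$, with respect to Lebesgue measure on each slice.

We have $\Sigma\subset\mathcal V+\mathcal C$. Conversely, let $\xi$ be independent and uniform on $\mathcal C$. Then $V+\xi\in\Sigma$ outside the event in (6). On each cell $v+\mathcal C$ with $|v|\le2sk^2$, the Gaussian weight varies by a relative amount $\lesssim1/s$. The remaining cells are negligible for both laws. Hence $V+\xi$ and $\widetilde V$ are within total variation distance $\lesssim s^{-1/2}$, and
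$$|\mathbb E(h\cdot V)^2-\mathbb E(h\cdot\widetilde V)^2|\lesssim s^{3/2}.$$

On each slice of positive measure, $h\cdot\widetilde V$ has variance at most $2s^2$ by Brascamp–Lieb. To bound its mean, apply Lemma C.1 to the nonzero vectors $\pm P_{W^\perp}a_i/\Delta$. Their independent subfamilies have volume at least $\Delta^{-k}$, as one sees by adjoining a basis of narrow normals.

The slice defined by $y=0$ is symmetric and has interior points, so its mean is $0$. The mean on $\Sigma_y$ therefore has length $\lesssim|y|\lesssim\sqrt s$. So $\mathbb E(h\cdot\widetilde V)^2-2s^2\lesssim s$, which proves the lemma. ∎

### C.3 Smoothing a second time

Define
$$U(x)=-\log\sum_{\alpha\in K\cap\mathbb Z^m}e^{-|x-\alpha|^2/2s^2},\qquad \mathsf H(x)=s^2\nabla^2U(x).$$
By (1) and Lemma C.2, $-\eta I\preceq\mathsf H\preceq I$. Let $\mu$ have density proportional to $\exp(-U(x)-|x-\theta|^2/2\sigma^2)$. In the rest of this appendix, expectations are under $\mu$.

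Let $\alpha$ have the law in Theorem 3.2. Completing the square shows that $\mu$ is the law of
$$x=\alpha+\frac{s^2}{\rho^2}(\theta-\alpha)+\frac{s\sigma}\rho Z,$$
where $Z$ is an independent standard Gaussian. Therefore
$$\operatorname{Cov}x=\frac{\sigma^4}{\rho^4}\operatorname{Cov}\alpha+\frac{s^2\sigma^2}{\rho^2}I.$$
So it suffices to prove, for every unit vector $h$, that
$$\operatorname{Var}(h\cdot x)\le\sigma^2+\mathrm{negl}.\tag{7}$$

Call $x$ *typical* if $\operatorname{dist}(x,K\cap\mathbb Z^m)\le2sk^2$ and $|x-\theta|\le\sigma k^4$. By (L2) and (5), $|\alpha-\theta|\le4\rho k^3$ except with negligible probability. Hence atypical points have negligible probability. Since $\nabla U$ is Lipschitz and $\mathbb E|x-\theta|^4\le e^{O(k)}$, they contribute negligibly to every expectation below.

Let $S=S(x)=\{i:a_i\cdot x-\beta_i<sk^3\}$.

**Lemma C.3.** *At typical points,*
$$|\nabla U|\lesssim1/s,\qquad\nabla U=P_S\nabla U+\mathrm{negl},\qquad\mathsf H=P_S\mathsf HP_S+\mathrm{negl}.$$

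*Proof.* Under the law of Lemma C.2, $s^2\nabla U$ is the mean of $x-\alpha$, and $\mathsf H=I-s^{-2}\operatorname{Cov}\alpha$. The normalizing sum is at least $e^{-2k^4}$, so (5) gives the first bound.

Dropping the inequalities outside $S$ adds only points at distance at least $sk^3/\Delta$ from $x$. By (5), this changes the first two moments negligibly.

After dropping them, the support is a union of lines $\alpha+\mathbb Zg$, for each $g\in\mathcal G$ with $P_Sg=0$. Poisson summation on each line shows that $g\cdot(\alpha-x)$ has conditional mean $0$ and conditional second moment $s^2|g|^2$. The errors are negligible because $s/|g|\ge e^k$. Hence $g\cdot\nabla U$ and $\mathsf Hg$ are negligible.

By (L1), every unit vector in $\ker P_S$ is a combination of at most $m$ such vectors $g$, with coefficients at most $1$. ∎

Thus $\mathsf H$ can have appreciable negative eigenvalues only in the span of nearby normals. The next lemma shows that, on average, those directions also carry substantial curvature. Put
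$$p_i=\mu(i\in S),\qquad Q=\sum_ip_i(a_i\cdot h)^2.$$
By (L3), $\mathbb E|P_Sh|^2\lesssim Q$.

**Lemma C.4.** *If $C_2$ is large enough in terms of $\Delta$, and $\eta\le\delta^2/2$, then*
$$Q\lesssim\delta^{-2}\,\mathbb E|\mathsf Hh|^2+\mathrm{negl}.$$

*Proof.* We omit additive negligible terms. Fix $j$, and let $\chi=(sk^3-a_j\cdot x+\beta_j)_+$. At typical points, $0\le\chi\lesssim s\,1_{\{j\in S\}}$. Integration by parts gives, for every $v$,
$$\operatorname{Cov}(\chi,\partial_vU)+\sigma^{-2}\operatorname{Cov}(\chi,v\cdot x)=-p_j\,a_j\cdot v.\tag{8}$$

Let $h'$ be the projection of $h$ onto $\operatorname{span}\{a_i:p_i\ge\delta p_j\}$, and let $h''=h-h'$. Then $a_j\cdot h''=0$, and (L3) gives $\delta p_j|h'|^2\lesssim Q$. Subtracting (8) for $h''$ from (8) for $h$ yields
$$p_j|a_j\cdot h|\le|\operatorname{Cov}(\chi,\partial_hU)|+\sigma^{-2}|\operatorname{Cov}(\chi,h'\cdot x)|+|\operatorname{Cov}(\chi,\partial_{h''}U)|.$$

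By Cauchy–Schwarz, the first term is $\lesssim s\sqrt{p_j\operatorname{Var}\partial_hU}$. Since $|x-\mathbb Ex|\lesssim\sigma$ at typical points, the second is $\lesssim\delta p_j|h'|\lesssim\sqrt{\delta p_jQ}$. By Lemma C.3 and (L3), the third is
$$\lesssim\sum_ip_i|a_i\cdot h''|\le\sum_{i:\,p_i<\delta p_j}\big(p_i|a_i\cdot h|+\Delta\delta p_j|h'|\big)\lesssim\sqrt{\delta p_jQ}.$$

Multiply by $|a_j\cdot h|$ and sum over $j$. This gives
$$Q\lesssim s\sqrt{Q\operatorname{Var}\partial_hU}+\sqrt\delta\,Q.$$
For large $C_2$ the last term can be absorbed, so $Q\lesssim s^2\operatorname{Var}\partial_hU$.

The potential of $\mu$ has Hessian $\sigma^{-2}(I+\delta^{-2}\mathsf H)\succeq\frac12\sigma^{-2}I$. By Brascamp–Lieb, $\operatorname{Var}\partial_hU\le2\sigma^2s^{-4}\,\mathbb E|\mathsf Hh|^2$, and the lemma follows. ∎

**Proof of (7).** For $t\in[-\eta,1]$ and $\eta\le\delta^2/2$, we have
$$\frac1{1+t/\delta^2}\le1-\frac{t^2}2+\frac{3\eta}{\delta^2}1_{\{t<0\}}.$$
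Apply this to the eigenvalues of $P_S\mathsf HP_S$. Brascamp–Lieb and Lemma C.3 then give
$$\sigma^{-2}\operatorname{Var}(h\cdot x)\le\mathbb E\,h^\top(I+\delta^{-2}\mathsf H)^{-1}h\le1-\tfrac12\mathbb E|\mathsf Hh|^2+3\eta\delta^{-2}\,\mathbb E|P_Sh|^2+\mathrm{negl}.$$
By Lemma C.4, the third term is $\lesssim\eta\delta^{-4}\,\mathbb E|\mathsf Hh|^2+\mathrm{negl}$. Since $\eta\lesssim e^{-C_1k/2}$, the second term absorbs it once $C_1$ is large. This proves (7), and hence Theorem 3.2. ∎

## Appendix D. The uniform law: proof of Theorem 4.1(b)

Take $k=\lceil\sqrt{\log N}\rceil$, and take $\rho$ from Theorem 3.2. Negligible quantities are then smaller than every fixed negative power of $N$. Put $H=\lceil2\rho k^3\rceil$, and choose $C'$ so that $h\ge2H$.

At most $(e\Delta^2)^{j-1}$ connected sets of size $j$ contain a given cell. Hence
$$|\mathcal A|\le dk(e\Delta^2)^k(2h+1)^{\Delta k}=e^{O(k^2)}=N^{O(1)},$$
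with constants depending only on $\Delta$. We ignore the cells whose row of $B$ is zero, since they are constant on the fiber.

**Step 1: the envelope.** Call a set $S$ of cells *admissible* if each of its connected components has at most $k$ cells. For admissible $S$, define
$$w_S(\alpha)=|X|^{-1}\,1\{(u+B\alpha)_i\ge0\text{ for all }i\in S\}.$$
Then $w_S\ge\pi$. Let $\mathcal W$ be the family of these weights, and let $\Omega=P+[-\rho k^2,\rho k^2]^c$.

The sets $J(S')$, for the components $S'$ of $S$, are disjoint. Together with the remaining singletons, they partition the coordinates into *blocks*. The law $\nu_\theta^{w_S}$ is a product over the blocks.

For $\theta\in\Omega$, each factor satisfies the hypotheses of Theorem 3.2. By (1),
$$-\nabla^2\log f_{w_S}\succeq-e^{-k^3}I\quad\text{on }\Omega.$$
Fix $\theta_0\in\Omega$. Every function $f_{w_S}(\theta)\exp(-e^{-k^3}|\theta-\theta_0|^2)$ is log-concave on $\Omega$, and so is their minimum. Since $e^{-k^3}R^2=o(1)$, Lemma 3.1 applies.

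**Step 2: the envelope is tight.** Call $\alpha\in X$ *good* if
$$S(\alpha)=\{i:(u+B\alpha)_i<\Delta H\}$$
is admissible, and *bad* otherwise. Call $\theta$ *good* if $\|\theta-\alpha\|_\infty\le\rho k^2$ for some good $\alpha$. Good points $\theta$ lie in $\Omega$. The other points have $f$-measure at most $\pi(\text{bad})+\mathrm{negl}$.

Fix a good $\theta$ and a corresponding $\alpha$, and put $S=S(\alpha)$. In each block, the restriction of $\alpha$ has Gaussian weight at least $e^{-\Delta k^5/2}$. By (5) with $t=k^3$, the law $\nu_\theta^{w_S}$ gives mass $1-\mathrm{negl}$ to the box $\{\alpha':\|\alpha'-\alpha\|_\infty\le H\}$.

Inside this box, the inequalities outside $S$ hold automatically, so $w_S=\pi$ there. Hence $f(\theta)/g(\theta)\ge1-\mathrm{negl}$. Moreover, the box has $\nu_\theta$-mass $1-\mathrm{negl}$, and conditioning $\nu_\theta$ on it gives a product measure $\nu$ over the blocks.

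**Step 3: comparison with the walk.** Any change of a single block within the box is an action of the masked walk. For $\alpha'\in A$, let $n(\alpha')$ be the number of actions that lead from $\alpha'$ to $X\setminus A$. The Efron–Stein inequality for $\nu$ gives
$$\nu(A)\nu(A^c)\le\sum_{\alpha'\in A}\nu(\alpha')n(\alpha')\le2\sum_{\alpha'\in A}\nu_\theta(\alpha')n(\alpha').$$
The integral of the right side against $f$ is $4|\mathcal A|\,\Phi(A,A^c)$.

Lemma 3.1 now gives (2) with $L=N^a$ and $\beta=\pi(\text{bad})+\mathrm{negl}$. The exponent $a$ depends only on $\Delta$, and not on the constant $C$ in the hypothesis on the means.

**Step 4: the exceptional set.** A bad table has a connected set of $k+1$ cells, all with counts below $\Delta H$. The cells of $u$ are independent, and each atom of $u_i$ has probability at most $1/\lambda_i$. Hence
$$\mathbb E\,\pi(\text{bad})=\mathbb P(u\text{ is bad})\le d(e\Delta^2)^k\Big(\frac{\Delta H}{\min_i\lambda_i}\Big)^{k+1}\le N^{O(1)-C}.$$
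For large $C$, this proves (3). ∎

## Appendix E. The hard designs: proof of Theorem 5.2

**The construction.** Let $G$ be an $n\times m$ matrix with entries in $\{0,\dots,q-1\}$. Put $p=(4mq)^6$, and choose $D=3^\ell$ in $[p^3,3p^3)$. Take variables $z_{j,g,l}$ for $1\le j\le m$, $1\le g\le p$ and $0\le l\le\ell$. Consider the following linear forms.

1. *Chains:* $z_{j,g,l-1}-3z_{j,g,l}$, for $1\le l\le\ell$.
2. *Links:* $z_{j,g,0}-z_{j,g-1,0}$ and $z_{j,g,\ell}-z_{j,g-1,\ell}$, for $g\ge2$.
3. *Outputs:* $z_{j,1,\ell}$.
4. *Sums:* for each nonzero row $i$ of $G$, make a list $v_1,\dots,v_r$ containing $G_{ij}$ of the variables $z_{j,g,0}$ for each $j$. Since $nq\le p$, no variable need appear twice among all the lists. Introduce new variables $s_1,\dots,s_r$, and put $s_0=0$. Take the forms $s_t-s_{t-1}-v_t$ for $1\le t\le r$, and the form $s_r$.

Each form gives two cells. The corresponding rows of $B$ are the form and its negative. Then $\Delta=10$ is a valid bound, and $p\le d\le p^2$ for large $n$.

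The outputs, the links at level $\ell$, the chains and the forms $s_t-s_{t-1}-v_t$ make up a unitriangular square submatrix of $B$. Its inverse has entries bounded by $d^{O(1)}$. So $\kappa\le d^{O(1)}$, and $B$ is a lattice basis for an integer matrix $M$ that is computable in polynomial time. Each column of $B$ sums to zero, so the row space of $M$ contains the all-ones vector.

**Regular tables.** Let $x_{j,g,l}$ be the cell carrying the chain form $(j,g,l)$ with the positive sign. Define
$$\Psi_j(x)=\frac1p\sum_{g=1}^p\exp\Big(\frac{2\pi i}D\sum_{l=1}^\ell3^{l-1}x_{j,g,l}\Big).$$
Under the model, the summands are independent. Each has mean $\zeta=\prod_{l=1}^\ell\phi(2\pi3^{-l})$, where $\phi$ is the characteristic function of one cell.

- In case (H), $|\phi(t)|\ge e^{-\lambda t^2/2}$, so $|\zeta|\ge e^{-3\lambda}$.
- In case (U), $|\phi(t)|\ge(1+\lambda|t|)^{-1}$, so $|\zeta|\ge e^{-O(\log^2(2\lambda))}$.

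These two estimates are the source of the two thresholds. For small $\varepsilon$ and large $n$, both give $|\zeta|\ge p^{-1/6}$.

Call a table *regular* if all its entries are at most $n$, and $|\Psi_j-\zeta|\le p^{-1/3}$ for all $j$. Since $\lambda=n^{o(1)}$, tail bounds and Hoeffding's inequality show that a table from the model is irregular with probability at most $e^{-\sqrt n}$.

For $x$ in the fiber of $u$, give the variables their values in the expansion of $x-u$ in the basis $B$. Define
$$\xi_j=z_{j,1,0}/D,\qquad y_j=\lfloor\xi_j+\tfrac12\rfloor.$$

**Lemma E.1.** *If $u$ and $x$ are regular, then $|\xi_j-y_j|\le p^{-1/6}$ for all $j$. Moreover, $Gy=0$ and $\|y\|_\infty\le2n$.*

*Proof.* Every form has absolute value at most $n$. The links therefore give $|z_{j,g,0}/D-\xi_j|\le pn/D\le1/p$. The chains telescope:
$$\sum_l3^{l-1}(x-u)_{j,g,l}=z_{j,g,0}-Dz_{j,g,\ell}.\tag{9}$$
Hence $|\Psi_j(x)-e^{2\pi i\xi_j}\Psi_j(u)|\le2\pi/p$. By regularity,
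$$4|\xi_j-y_j|\le|e^{2\pi i\xi_j}-1|\le3p^{-1/3}/|\zeta|\le3p^{-1/6}.$$
It follows that every $z_{j,g,0}/D$ is within $p^{-1/6}=1/(4mq)$ of $y_j$.

For row $i$, the sum forms give $|\sum_tv_t|\le(mq+1)n$. So
$$|(Gy)_i|\le\tfrac14+(mq+1)n/D<1,$$
and thus $Gy=0$. Finally, (9) and the output forms give $|\xi_j|\le3n/2$. ∎

**Lemma E.2.** *If $u$ is drawn from the model and $x$ from $\pi_u$, then $\mathbb P(y=0)=o(1)$.*

*Proof.* For $v\in\ker_{\mathbb Z}G$, set $z_{j,g,l}=3^{\ell-l}v_j$, and let the $s_t$ be the exact partial sums. The resulting move changes the $j$th pair of output cells by $(v_j,-v_j)$, and changes no other cell. It adds $v$ to $y$.

Let $\Lambda$ be the lattice of these moves. For given $u$, each coset of $\Lambda$ in the fiber has at most one point with $y=0$. Averaging over $u$ gives
$$\mathbb P(y=0,\ x\text{ regular})\le\sum_{\text{cosets of }\Lambda}\ \max_{x'\text{ regular in the coset}}\mathbb P(u=x').$$

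A coset is determined by the non-output cells, the sums of the $m$ output pairs, and the image under $G$ of the vector of positive output cells. On regular tables this image takes at most $(mqn+1)^n$ values.

A pair has sum $0$ with probability at most $1/4$. Given a positive sum, its split is binomial or uniform, so every split has conditional probability at most $1/2$. The right side above is therefore at most $(mqn+1)^n(5/8)^m=o(1)$. Since $x$ has the law of the model, it is regular with probability $1-o(1)$. ∎

**Proof of (a).** The kernel preserves $\pi_u$, so at every time the state of the chain has the law of the model. For small $\varepsilon$, with probability $1-o(1)$ all states up to time $\exp(d^\varepsilon)$ are regular.

One step changes $\xi_j$ by at most $d/D\le1/p$. By Lemma E.1, the chain then keeps $y=0$ throughout. By Lemma E.2, the set $\{y=0\}$ has expected $\pi_u$-measure $o(1)$. Hence $\operatorname{err}(t)=1-o(1)$.

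**Proof of (b).** Given $G$, construct $(M,B)$, draw $u$ from the model to within total variation distance $o(1)$, and run the sampler.

An exact sample is regular and has $y\ne0$ with probability $1-o(1)$. So with probability at least $1/2-o(1)$, the output is a regular table in the fiber with $y\ne0$, and $u$ is regular. By Lemma E.1, $Gy=0$ and $0<|y|\le2n^2$. The vector $y$ is computed from the output by linear algebra. This contradicts Assumption 5.1. ∎
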